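# The Price of Capacity in Bilinear Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the capacity constraint costs in *bilinear matching bandits*. In this problem, due to Cho and Oh, a learner matches $M$ users to distinct items for $T$ rounds. A pair has mean reward $x^\top\Theta^\star y$, where $\Theta^\star\in\mathbb R^{d_1\times d_2}$ is unknown and $\|\Theta^\star\|_F\le B$. For large item sets and $\min\{d_1,d_2\}\gtrsim\log M$, we determine the minimax regret with and without the constraint, up to logarithmic factors, at every horizon and noise level. The constraint adds $B\min\{d_1d_2,M\sqrt T\}$, which can multiply the regret by $\sqrt{M/d_2}$. The characterization also lowers the additive term of the best known bound from $BMd_1d_2$ to the optimal $B(d_1d_2+M\sqrt{d_1d_2})$. The larger term becomes necessary once some user–item pairs may be forbidden.

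## 1 Introduction

Matching differs from recommendation in that an item given to one user is unavailable to the others. Trying a new pair may therefore displace a second user, who displaces a third. Cho and Oh [5] introduced a model of learning under this constraint. For noise level $\sigma$, their algorithm HYBRIDRRD has regret

$$\widetilde{\mathcal O}\big(\sigma d_2\sqrt{d_1MT}+BMd_1d_2\big), \tag{1}$$

and they show that the first term is optimal when there are many items.

Neither result detects the constraint. The lower bound supplies $M$ copies of each item, so users never compete. The upper-bound argument works equally well when items can be shared. We ask whether matching is ever harder to learn than recommending, and by how much.

The answer lies outside the regime where the first term of (1) dominates, and it requires a sharper account of early exploration. HYBRIDRRD gives up a whole round whenever some matching is uncertain, so (1) is vacuous for $T\le d_1d_2$. A better learner must disturb few users and must spread the users it disturbs over different directions. Capacity constraints obstruct both goals.

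Our approach reduces each round to answering a *belief*, a relaxed description of the parameter and its optimal matching. We give two answers. The first cuts chains of displaced users into segments that carry a bounded amount of information. The second sparsifies a fractional matching so that users cannot all explore the same direction.

Write $p=d_1d_2$ and $n=MT$, and define

$$R_{\rm noise}=\min\big\{\sigma d_2\sqrt{d_1n},\ \sqrt{\sigma Bd_2}\,n^{3/4}\big\},\quad R_{\rm search}=B\min\big\{p,\sqrt{d_2n}\big\},\quad R_{\rm batch}=BM\sqrt{\min\{p,T\}}.$$

The paper makes four contributions, stated here up to logarithmic factors.

- **Regret without capacities.** When items can be shared, the minimax regret is
$$\Phi^{\rm free}=\min\{Bn,\ R_{\rm noise}+R_{\rm search}+R_{\rm batch}\}.$$
- **The price of capacity.** In the model of [5], it is
$$\Phi^{\rm match}=\Phi^{\rm free}+B\min\{p,M\sqrt T\}.$$
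The lower bound on the last term assumes $\min\{d_1,d_2\}\gtrsim\log M$.
- **The optimal additive term.** In particular, (1) improves in expectation to
$$\widetilde{\mathcal O}\big(\sigma d_2\sqrt{d_1MT}+BM\sqrt{d_1d_2}+Bd_1d_2\big),$$
and all three terms are necessary. The additive term shrinks by a factor of order $\min\{M,\sqrt p\}$.
- **The price of forbidden pairs.** If only some pairs are eligible and $M\ge d_2$, the minimax regret is
$$\Phi^{\rm elig}=\Phi^{\rm free}+B\min\{Mp,M\sqrt T\}.$$

## 2 Related Work

**Matching bandits.** The closest work is [5]. We use its model, its noise lower bound, its recursion for the estimation error, and its observation that one user's features span at most $d_2$ dimensions. Guo et al. [8] give an optimistic algorithm for a related linear matching model, and Lin et al. [12] study stable regret with contexts. Neither addresses the comparison made here.

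**Semi-bandits and parallel bandits.** For $p$-dimensional features, Takemura et al. [17] obtain regret $\widetilde{\mathcal O}(p\sqrt{MT}+pM)$, which is optimal in their more general model. Chan et al. [3] study simultaneous decisions without capacities and bound the resulting burn-in. Our lower bound $R_{\rm batch}$ is a standard argument of that kind. Qin and Zhang [14] treat general function classes, with regret polynomial in the number of base arms. Our regret bounds do not depend on the number of items.

**One decision per round.** Dimension-free $T^{3/4}$ rates go back to Abe, Biermann and Long [2]; see also [7]. Zhu et al. [18] replace the number of actions by their dimension, and Jin [10] studies adaptive action sets. Our search instances use the one-sided feedback of apple tasting [9]. What is new here concerns many users who share limited items.

**Design and rounding.** Choosing actions through a per-round game follows Foster et al. [6], and inequality (8) is the decoupling argument of Russo and Van Roy [16]. Exchange methods for optimal design are analyzed in [13], and alternating paths are cut into short pieces in [4]. Sparsification by repeated partial coloring is due to Reis and Rothvoss [15]. We use the version with linear constraints of Lau, Wang and Zhou [11].

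## 3 Preliminaries

### 3.1 Notation

Let $L=\log(e+n^2)$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. An *edge* is a user–item pair $e=(i,j)$. We identify an assignment with its set of $M$ edges. For edge weights $h_e$ and an edge set $A$, we write $h(A)=\sum_{e\in A}h_e$.

### 3.2 Problem Formulation

**Model.** In round $t$, the learner sees user contexts $x_{t,1},\dots,x_{t,M}\in\mathbb R^{d_1}$ and item contexts $y_{t,1},\dots,y_{t,N}\in\mathbb R^{d_2}$, where $N\ge M$. These may be chosen adaptively. The learner picks $\pi_t:[M]\to[N]$ and observes

$$r_{t,i}=x_{t,i}^\top\Theta^\star y_{t,\pi_t(i)}+\eta_{t,i},\qquad i\in[M].$$

Edge $e=(i,j)$ has mean reward $z_e^\top\theta^\star$, where $z_e=y_{t,j}\otimes x_{t,i}$ and $\theta^\star=\mathrm{vec}(\Theta^\star)$.

**Feasible assignments.** We compare three models.

- In the *free* model, every map $\pi$ is feasible.
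- In the *matching* model of [5], $\pi$ must be injective.
- In the *eligibility* model, $\pi$ must be injective and lie in a bipartite graph revealed with the contexts. At least one such $\pi$ exists.

Let $\mathcal M$ be the convex hull of the incidence matrices of the feasible assignments. In the matching model, it consists of the nonnegative matrices with row sums one and column sums at most one. In all three models, a point of $\mathcal M$ can be efficiently decomposed into polynomially many feasible assignments.

**Objective.** The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{\pi}\sum_{e\in\pi}z_e^\top\theta^\star-\sum_{e\in\pi_t}z_e^\top\theta^\star\Big),$$

where the maximum is over feasible assignments. We write $\mathcal R^{\rm free},\mathcal R^{\rm match},\mathcal R^{\rm elig}$ for the minimax expected regrets when $B,\sigma,T$ are known.

### 3.3 Assumptions

These are the assumptions of [5], with contexts rescaled.

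**Assumption 1 (Boundedness).** All contexts have norm at most one, and $\|\Theta^\star\|_F\le B$.

**Assumption 2 (Noise).** Given the past, the current contexts, $\pi_t$ and $\eta_{t,1},\dots,\eta_{t,i-1}$, the noise $\eta_{t,i}$ is centered and $\sigma$-sub-Gaussian. We allow $\sigma=0$.

## 4 Algorithm

We divide rewards by $B$, so $B=1$ in the algorithm and its analysis. The parameters are $a\ge0$ and $b,\lambda>0$.

**Estimator.** Start from $V_1=\lambda I$ and $\hat\theta_1=0$. After round $t$, set $V_{t+1}=V_t+\sum_{e\in\pi_t}z_ez_e^\top$. Let $\hat\theta_{t+1}$ be the $V_{t+1}$-norm projection onto the Euclidean unit ball of

$$\hat\theta_t+V_{t+1}^{-1}\sum_{e=(i,j)\in\pi_t}z_e\,(r_{t,i}-z_e^\top\hat\theta_t).$$

Within a round we drop the index $t$ and put

$$w_e=V^{-1/2}z_e,\qquad Y_\pi=\sum_{e\in\pi}w_ew_e^\top,\qquad J_\pi=Y_\pi(I+Y_\pi)^{-1}.$$

The matrix $J_\pi$ measures how much estimation error is removed by playing $\pi$. It saturates when many users explore the same direction.

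**Beliefs.** A belief is a tuple $Z=(P,(m_e),\bar\theta,\Sigma)$ with $P\in\mathcal M$, $m_e=P_e\theta_e$ for some $\|\theta_e\|\le1$, and

$$\sum_jP_{ij}\theta_{ij}=\bar\theta,\qquad \sum_jP_{ij}\theta_{ij}\theta_{ij}^\top\preceq\Sigma\quad\text{for all }i,\qquad \operatorname{tr}\Sigma\le1 .$$

One may read $P_e$ as the probability that $e$ is optimal and $\theta_e$ as the mean parameter on that event. By Schur complements, beliefs form a compact convex set $\mathcal Z$ with a semidefinite description of polynomial size. Define

$$\rho_Z(\pi)=\sum_ez_e^\top m_e-\sum_{e\in\pi}z_e^\top\bar\theta,\qquad F_Z=V^{1/2}\big(\Sigma-\bar\theta\hat\theta^\top-\hat\theta\bar\theta^\top+\hat\theta\hat\theta^\top\big)V^{1/2},$$

$$\Lambda(\pi,Z)=\rho_Z(\pi)-10b\operatorname{tr}(F_ZJ_\pi)-9a\operatorname{tr}J_\pi-\frac{M^2}{b\lambda}\|J_\pi\|.$$

Thus $\Lambda$ is regret minus credit for information, and it is affine in $Z$.

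**Algorithm 1.** In each round:

1. Observe the contexts and choose any $Z_1\in\mathcal Z$.
2. For $k=1,\dots,K$, compute a response $\pi^k$ to $Z_k$ by Lemma 2 or Lemma 3. Obtain $Z_{k+1}$ by a projected gradient ascent step on $\Lambda(\pi^k,\cdot)$.
3. Play $\pi^k$ for a uniformly random $k\in[K]$, and update the estimator.

**Computational aspects.** The set $\mathcal Z$ has diameter at most $D=C\sqrt M$. Since $V^{1/2}J_\pi V^{1/2}\preceq\sum_{e\in\pi}z_ez_e^\top$, the gradients have norm at most $D'=C(1+b)MN$. With step size $D/(D'\sqrt K)$, online gradient ascent has regret at most $DD'\sqrt K$ [19]. Taking $K=\lceil(DD'T)^2\rceil$ gives

$$\max_{Z\in\mathcal Z}\frac1K\sum_k\Lambda(\pi^k,Z)\le\frac1K\sum_k\Lambda(\pi^k,Z_k)+\frac1T. \tag{2}$$

With our parameters, a round uses polynomially many arithmetic operations, eigendecompositions and convex projections.

## 5 Regret Analysis

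### 5.1 Regret Upper Bound

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for all $N\ge M$, Algorithm 1 with the parameters of Appendix B gives*

$$\mathcal R^{\rm free}\le CL\,\Phi^{\rm free},\qquad \mathcal R^{\rm match}\le CL\,\Phi^{\rm match}.$$

*If $M\ge d_2$, it also gives $\mathcal R^{\rm elig}\le CL\,\Phi^{\rm elig}$.*

**Proof overview.** The information credits have bounded expected sums over time. By (2), it therefore suffices to answer every belief with a small value of $\Lambda$.

**Lemma 2 (Exchange response).** *Suppose that (i) $a=320$ in the free or matching model, or (ii) $a=0$ and $\lambda\ge16$ in the free model. For every belief $Z$, one can compute a feasible $\pi$ with*

$$\Lambda(\pi,Z)\le Md_2/b+1/T.$$

In the matching model, a chain of displaced users can be stopped at constant cost, by giving the last user the item that the first one vacated. The proof stops a chain about once per unit of information, which explains the term $Bp$. When $Bp$ is too large to pay, we use a response that never cuts chains.

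**Lemma 3 (Rounding response).** *In the matching and eligibility models, for every belief $Z$, one can compute a feasible $\pi$ with*

*(i) $\Lambda(\pi,Z)\le C(Md_2+M^2/\lambda)/b$ if $\lambda\ge1$;*

*(ii) $\Lambda(\pi,Z)\le Md_2/b$ if $a=M$.*

With an arbitrary decomposition of $P$, the argument for (i) would give $M^2d_2/\lambda$ in place of $M^2/\lambda$. Sparsifying $P$ first removes the factor $d_2$. Appendices A and B contain the proofs.

### 5.2 Regret Lower Bound

**Theorem 4 (Lower bound).** *Let $d_1,d_2\ge2$, $N\ge M2^{d_2}$ and $r=\lceil256\log(2M)\rceil$. For all $T,B,\sigma$:*

*(i) all three minimax regrets are at least $c\,\Phi^{\rm free}$;*

*(ii) if $\min\{d_1,d_2\}\ge2r+2$, then $\mathcal R^{\rm match}\ge cB\min\{p/\sqrt r,\ M\sqrt T\}$;*

*(iii) $\mathcal R^{\rm elig}\ge cB\min\{Mp,\ M\sqrt T\}$.*

**Proof sketch.** For (ii), a known block of $\Theta^\star$ places the users on a cycle, with user $i$ indifferent between items $i$ and $i+1$. The identity matching is uninformative. To test an unknown entry, the learner must shift every user or pay to break the cycle. In the free model, one user could run the test alone. Appendix C gives the details.

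### 5.3 Consequences

**Corollary 5 (When capacity matters).** *Assume the conditions of Theorem 4(ii). Up to logarithmic factors, $\mathcal R^{\rm match}/\mathcal R^{\rm free}$ is at most $\max\{1,\sqrt{M/d_2}\}$, and this value is attained. Up to logarithmic factors, the ratio is one unless*

$$\sigma<B,\qquad d_2<M<\sqrt p,\qquad p<T<d_1p/M .$$

*Proof.* Let $X=B\min\{p,M\sqrt T\}\le Bn$. Then $X\le\max\{1,\sqrt{M/d_2}\}R_{\rm search}$. This gives the upper bound on the ratio and covers $M\le d_2$.

If $T\ge d_1p/M$, then $X\le R_{\rm search}$. If $T\le p$ or $M\ge\sqrt p$, then $X\le R_{\rm batch}$. Otherwise $M\le\min\{p,T\}$, and $\sigma\ge B$ implies $X\le R_{\rm noise}$.

For attainment, let $M$ be a multiple of $d_2$, and take $d_1=M^3/d_2^2$, $T=M^4/d_2^2$ and $\sigma\le B/\sqrt p$. Then $X=Bp$, while $\Phi^{\rm free}\le3Bp\sqrt{d_2/M}$. □

**Remark 6 (Long horizons).** Suppose $T\ge p$ and $n\ge\max\{d_1p,(\sigma p/B)^2\}$. Theorems 1 and 4(i) then give

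$$\mathcal R^{\rm match}=\widetilde\Theta\big(\sigma d_2\sqrt{d_1n}+BM\sqrt p+Bp\big),$$

with no condition involving $r$. Appendix C.5 shows that HYBRIDRRD does incur regret of order $BMp$, so the improvement requires a different algorithm.

## 6 Limitations

Our guarantees hold in expectation, whereas (1) holds with high probability. Algorithm 1 has polynomial but impractical complexity, and we report no experiments. As in [5], the noise lower bound needs exponentially many items. The other lower bounds need only $N\ge Md_2$.

Two cases remain open at intermediate horizons: the matching model with $\min\{d_1,d_2\}<2r+2$, and the eligibility model with $M<d_2$.

## 7 Conclusion

Up to logarithmic factors, the price of capacity is $\min\{\kappa p,BM\sqrt T\}$, where $\kappa$ is the cost of accommodating a displaced user. This cost is zero when items can be shared, of order $B$ when any pair may be matched, and of order $BM$ when pairs may be forbidden. A natural next question is whether a simple modification of the row-wise design of [5] attains these rates.

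## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] N. Abe, A. Biermann, and P. Long. Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*, 2003.

[3] J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett, and M. Jordan. Parallelizing contextual bandits. arXiv:2105.10590.

[4] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *SODA*, 2011.

[5] W. Cho and M. Oh. Bilinear matching bandits. *NeurIPS*, 2026.

[6] D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[7] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[8] Y. Guo, X. J. Yang, and C. Shi. A linear matching bandit approach to online multi-human multi-robot teaming. arXiv:2606.29221.

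[9] D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 2000.

[10] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[11] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[12] S. Lin, S. Mauras, V. Perchet, and N. Merlis. Adaptive bandit algorithms for contextual matching markets. *ICML*, 2026.

[13] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

[14] H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.

[15] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

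[17] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.

[18] Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Responses to a Belief

Fix a belief $Z$. Write $F=F_Z$, $\bar R_e=z_e^\top\bar\theta\in[-1,1]$ and $\xi_e=V^{1/2}(\theta_e-\bar\theta)$. Then

$$\rho_Z(\pi)=\sum_eP_e(\bar R_e+w_e^\top\xi_e)-\bar R(\pi),\qquad \bar R_e+w_e^\top\xi_e\le1, \tag{3}$$

$$\sum_jP_{ij}\xi_{ij}\xi_{ij}^\top\preceq V^{1/2}(\Sigma-\bar\theta\bar\theta^\top)V^{1/2}\preceq F\quad\text{for all }i. \tag{4}$$

Also $\|w_e\|^2\le1/\lambda$, and for each $i$ the vectors $w_{ij}$ span at most $d_2$ dimensions. Fix a decomposition of $P$, and call its assignments *comparators*.

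### A.1 Proof of Lemma 2

**Moves.** Let $\pi$ be feasible and let $\pi'$ be a comparator. In the matching model, draw an arrow from $(i,j)\in\pi'$ to $(k,\pi'(k))$ when $\pi(k)=j$. In the free model, draw no arrows. This arranges the edges of $\pi'$ into disjoint directed paths and cycles, with loops allowed. A *segment* is a set of consecutive edges, possibly a whole cycle.

To *insert* a segment, give its users their $\pi'$-items. If its last edge points outside the segment, one further user loses an item. That user receives the item vacated by the segment's first user, and we call this a *repair*. The result is feasible.

Start from any feasible assignment. Insert segments of comparators as long as some insertion increases

$$O(\pi)=\bar R(\pi)+a\log\det(I+Y_\pi)+b\operatorname{tr}(FJ_\pi)$$

by more than $1/n$. With our parameters, the range of $O$ is polynomially bounded, and hence so is the number of steps. Let $\pi$ be the final assignment. Write $e_i=(i,\pi(i))$, $Y=Y_\pi$, $J=J_\pi$ and $G=(I+Y)^{-1}=I-J$. Define

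$$\ell_e=w_e^\top Gw_e,\qquad g_e=w_e^\top GFGw_e,\qquad h_e=a\ell_e+bg_e .$$

Since $GY=J$ and $GYG\preceq J$,

$$h(\pi)\le a\operatorname{tr}J+b\operatorname{tr}(FJ). \tag{5}$$

For $e=(i,j)$, let $D(e)$ consist of $e_i$ and, in the matching model, the edge of $\pi$ at item $j$ if there is one. For a fixed comparator $\pi'$, each edge of $\pi$ lies in at most two of the sets $D(e)$, $e\in\pi'$. Put $s_e=\ell_e+\ell(D(e))$. Call $e$ *light* if $s_e\le1/8$, and *heavy* otherwise.

**The gain from a move.** Let $0\preceq X^+,X^-\preceq I/4$ and $X=X^+-X^-$. Operator convexity of the inverse gives

$$(I+X)^{-1}\preceq\tfrac12(I+2X^+)^{-1}+\tfrac12(I-2X^-)^{-1}\preceq I-\tfrac12X^++2X^- .$$

Moreover, $\log\det(I+X)\ge\operatorname{tr}(I-(I+X)^{-1})$, and the last two terms of $O$ are increasing in $Y_\pi$. So if a move produces $Y_{\rm new}\succeq Y+G^{-1/2}XG^{-1/2}$, these two terms increase by at least

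$$\operatorname{tr}\big[(aI+bG^{1/2}FG^{1/2})(\tfrac12X^+-2X^-)\big]. \tag{6}$$

Consider a segment $A$ with $s(A)\le1/4$. Take $X^+$ and $X^-$ to be the sums of $G^{1/2}w_ew_e^\top G^{1/2}$ over $A$ and over $\bigcup_{e\in A}D(e)$, respectively. Both have trace at most $1/4$. A repair lowers $\bar R$ by at most $2$, so the stopping rule yields

$$\sum_{e=(i,j)\in A}\Big(\bar R_e-\bar R_{e_i}+\tfrac12h_e-2h(D(e))\Big)\le2\cdot\mathbb 1\{A\text{ needs a repair}\}+\frac1n. \tag{7}$$

**Heavy edges.** In case (ii) there are none, because $\ell_e\le1/16$ and $|D(e)|=1$. In case (i), we claim that every heavy $e\in\pi'$ has $h(D(e))\ge2$.

This is clear if $\ell(D(e))>1/16$. Otherwise $\ell_e>1/16$. Insert $\{e\}$ and apply (6) with $X^+=G^{1/2}w_ew_e^\top G^{1/2}/(16\ell_e)$ and $X^-$ as above. At most two users change items, so the stopping rule gives

$$a/32-2h(D(e))-4\le1.$$

The claim follows since $a=320$. Hence each comparator has at most $h(\pi)$ heavy edges.

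**Light edges.** Remove the heavy edges from $\pi'$. Traverse each remaining path or cycle, and close a segment as soon as its $s$-weight reaches $1/8$. Call such segments *full*. Each component has at most one leftover segment, and every segment has weight at most $1/4$.

A leftover segment needs a repair only if it is followed by a heavy edge or by a full segment. There are at most $8\sum_{\rm light}s_e$ full segments. The number of repairs is therefore at most $16\sum_{\rm light}s_e+h(\pi)$. In case (i),

$$32\sum_{\rm light}s_e\le32\sum_{\rm light}\ell_e+64\,\ell(\pi)\le\frac a2\sum_{\rm light}\ell_e+h(\pi).$$

In case (ii) there are no repairs. In both cases, summing (7) over the at most $M$ segments gives

$$\sum_{e=(i,j)\in\pi'\text{ light}}\Big(\bar R_e-\bar R_{e_i}+\frac b2g_e\Big)\le7h(\pi)+\frac1T .$$

By (3), a heavy edge contributes at most $2$ to the regret. Averaging over comparators,

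$$\rho_Z(\pi)\le9h(\pi)+\frac1T+\sum_{e\text{ light}}P_e\Big(w_e^\top\xi_e-\frac b2g_e\Big).$$

**The error terms.** Split $w_e^\top\xi_e=w_e^\top G\xi_e+w_e^\top J\xi_e$, and fix a user $i$. Let $v_j=Gw_{ij}\mathbb 1\{(i,j)\text{ light}\}$ and $H=\sum_jP_{ij}v_jv_j^\top$, which has rank at most $d_2$. By Cauchy–Schwarz and (4),

$$\sum_jP_{ij}v_j^\top\xi_{ij}\le\Big(\sum_jP_{ij}v_j^\top H^\dagger v_j\Big)^{1/2}\Big(\sum_jP_{ij}\xi_{ij}^\top H\xi_{ij}\Big)^{1/2}\le\sqrt{d_2\operatorname{tr}(HF)}. \tag{8}$$

The right side is at most $d_2/(2b)+\frac b2\sum_{j:(i,j)\text{ light}}P_{ij}g_{ij}$. For the other part, (4) gives

$$\sum_eP_e|w_e^\top J\xi_e|\le\frac M{\sqrt\lambda}\sqrt{\operatorname{tr}(FJ^2)}\le b\operatorname{tr}(FJ)+\frac{M^2}{4b\lambda}\|J\|.$$

Combining these bounds with (5) proves the lemma. □

### A.2 Sparse fractional matchings

We use the following result.

**Matrix partial coloring** [11, Theorem 1.1]. *Let $A_1,\dots,A_m$ be positive semidefinite $k\times k$ matrices with $\sum_iA_i\preceq I$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. In deterministic polynomial time, one can find $x\in[-1,1]^m\cap\mathcal H$ with $\|\sum_ix_iA_i\|\le16\sqrt{k/m}$ and with $\Omega(m)$ coordinates equal to $\pm1$.*

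**Lemma 7.** *Given vectors $u_e$, write $A(Q)=\sum_eQ_eu_eu_e^\top$. Let $P$ be a fractional matching with $\|A(P)\|\le M$ and $\operatorname{tr}A(P)\le Md_2$, and let $\phi$ be a linear functional. One can compute a fractional matching $Q$ with $\operatorname{supp}Q\subseteq\operatorname{supp}P$ and*

$$\phi(Q)=\phi(P),\quad \operatorname{tr}A(Q)=\operatorname{tr}A(P),\quad|\operatorname{supp}Q|\le CM,\quad\|A(Q)\|\le C(M+d_2).$$

*Proof.* Start with $Q=P$. Repeat the following step while $m=|\operatorname{supp}Q|>C_0M$, where $C_0\ge25$ is a large constant.

We will set $Q'_e=Q_e(1+x_e)$. Let $\mathcal H$ consist of those $x$ that preserve $\phi$, the trace, all row sums, and all column sums exceeding $1/2$. These are at most $3M+2\le m/5$ linear constraints. The remaining column sums at most double, so $Q'$ is a fractional matching for every $x\in\mathcal H\cap[-1,1]^m$.

Let $k=\lceil\sqrt{mM}\rceil$, and let $\Pi$ project onto the top $k$ eigenvectors of $A(Q)$. If the dimension is less than $k$, take $\Pi=I$. Apply matrix partial coloring on the range of $\Pi$ to the matrices $Q_e\Pi u_eu_e^\top\Pi$, divided by $\|A(Q)\|$ if this is nonzero. This gives

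$$\|\Pi A(Q')\Pi\|\le\big(1+16\sqrt{k/m}\big)\|A(Q)\|.$$

Since $A(Q')\preceq2A(Q)$, the complementary diagonal block has norm at most $2\operatorname{tr}A(Q)/k\le2d_2\sqrt{M/m}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence

$$\|A(Q')\|+d_2\le\big(1+23(M/m)^{1/4}\big)\big(\|A(Q)\|+d_2\big).$$

These bounds also hold for $-x$, so we may assume that at least $cm$ coordinates equal $-1$. Replace $Q$ by $Q'$. The support shrinks geometrically, so the product of the factors $1+23(M/m)^{1/4}$ is bounded by a constant. □

### A.3 Proof of Lemma 3

Let $\Pi_i$ project onto the span of the vectors $F^{1/2}w_{ij}$, $j\in[N]$. For $e=(i,j)\in\operatorname{supp}P$, put $u_e=\Pi_i(F^\dagger)^{1/2}\xi_e$. By (4), $\xi_e$ lies in the range of $F$, and

$$w_e^\top\xi_e=(F^{1/2}w_e)^\top u_e,\qquad\sum_jP_{ij}u_{ij}u_{ij}^\top\preceq\Pi_i .$$

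Thus $\|A(P)\|\le M$ and $\operatorname{tr}A(P)\le Md_2$.

For a matching $\pi\subseteq\operatorname{supp}P$, let $W$ and $U$ have columns $w_e$ and $u_e$, $e\in\pi$. Since $J_\pi=W(I+W^\top W)^{-1}W^\top$,

$$\begin{aligned}\sum_{e\in\pi}w_e^\top\xi_e&=\big\langle F^{1/2}W(I+W^\top W)^{-1/2},\ U(I+W^\top W)^{1/2}\big\rangle\\&\le b\operatorname{tr}(FJ_\pi)+\frac{\|U\|_F^2+\|UW^\top\|_F^2}{4b}.\end{aligned} \tag{9}$$

**Part (i).** Apply Lemma 7 with $\phi(Q)=\sum_eQ_e(\bar R_e+w_e^\top\xi_e)$, and draw $\pi$ from a decomposition of $Q$. It is feasible because $\operatorname{supp}Q\subseteq\operatorname{supp}P$. By (3) and $\phi(Q)=\phi(P)$,

$$\mathbb E\rho_Z(\pi)=\mathbb E\sum_{e\in\pi}w_e^\top\xi_e .$$

Also $\mathbb E\|U\|_F^2=\operatorname{tr}A(Q)\le Md_2$. Let $E=\operatorname{diag}(Q_e)_{e\in\pi}$. From $UEU^\top\preceq A(Q)$ we get $U^\top U\preceq\|A(Q)\|E^{-1}$. Therefore

$$\mathbb E\|UW^\top\|_F^2\le\frac{\|A(Q)\|}\lambda\,\mathbb E\sum_{e\in\pi}\frac1{Q_e}=\frac{\|A(Q)\|\,|\operatorname{supp}Q|}\lambda\le\frac{CM(M+d_2)}\lambda .$$

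By (9), the best matching in the decomposition satisfies the claim.

**Part (ii).** If some comparator has $\|Y_\pi\|\ge1$, then $\operatorname{tr}J_\pi\ge1/2$ and $\Lambda(\pi,Z)\le2M-9M/2<0$. Otherwise $\|UW^\top\|_F\le\|U\|_F$ for all comparators. Averaging (9) over them gives the claim. □

## B Regret Upper Bound

Let $f_t=V_t^{1/2}(\theta^\star-\hat\theta_t)$, and let $W_t,Y_t,J_t$ correspond to the played assignment. The update and the contraction property of the projection give

$$\|f_{t+1}\|^2\le(f_t-W_t\eta_t)^\top(I+Y_t)^{-1}(f_t-W_t\eta_t).$$

Given the past, the contexts and $\pi_t$, the vector $\eta_t$ is centered with covariance at most $\sigma^2I$. The conditional mean of the right side is thus at most $\|f_t\|^2-f_t^\top J_tf_t+\sigma^2\operatorname{tr}J_t$.

We have $\operatorname{tr}J_t\le\min\{\log\det(I+Y_t),M/\lambda\}$. The log-determinants telescope to at most $p\log(1+n/(\lambda p))$, as in [1]. Set $\lambda_0=\min\{\sigma^2pL,\sigma\sqrt n\}$. Since $\|f_1\|^2\le\lambda$, every $\lambda\ge\max\{\lambda_0,1/n\}$ gives

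$$\sum_t\operatorname{tr}J_t\le\min\{pL,n/\lambda\},\qquad\sum_t\|J_t\|\le\min\{T,pL\},\qquad\mathbb E\sum_tf_t^\top J_tf_t\le2\lambda. \tag{10}$$

*Proof of Theorem 1.* We use the following tunings, always with $b=\sqrt{\lambda d_2n+M^2\tau}/\lambda$.

| Tuning | Models | $a$ | $\lambda$ | $\tau$ | Response |
|---|---|---|---|---|---|
| I | free, matching | $320$ | $\max\{\lambda_0,1/n\}$ | $\min\{T,pL\}$ | Lemma 2(i) |
| II | free | $0$ | $\max\{\lambda_0,16\}$ | $\min\{T,pL\}$ | Lemma 2(ii) |
| III | matching, eligibility | $0$ | $\max\{\lambda_0,16\}$ | $T$ | Lemma 3(i) |
| IV | eligibility | $M$ | $\max\{\lambda_0,1/n\}$ | $\min\{T,pL\}$ | Lemma 3(ii) |

In round $t$, consider the belief in which $P$ is an optimal assignment, $\theta_e=\bar\theta=\theta^\star$ and $\Sigma=\theta^\star\theta^{\star\top}$. For this belief, $\rho_Z(\pi)$ is the true regret of $\pi$, and $F_Z=f_tf_t^\top$. Apply (2) to it, bound the right side by the response lemma, and sum using (10). This yields

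$$\mathbb E\,\mathrm{Reg}(T)\le20b\lambda+9apL+\frac{C(d_2n+M^2\tau/\lambda)}b+2\le C\big(apL+\sqrt{\lambda d_2n}+M\sqrt\tau\big).$$

Note that $\sqrt{\lambda_0d_2n}\le\sqrt L\,R_{\rm noise}$. After restoring $B$, the four tunings give, up to a factor $CL$,

$$\begin{aligned}
\text{I: }&R_{\rm noise}+R_{\rm batch}+Bp,&\qquad\text{II: }&R_{\rm noise}+R_{\rm batch}+B\sqrt{d_2n},\\
\text{III: }&R_{\rm noise}+B\sqrt{d_2n}+BM\sqrt T,&\text{IV: }&R_{\rm noise}+BMp.
\end{aligned}$$

In the free model, use the better of I and II. In the matching model, use I if $p\le\max\{\sqrt{d_2n},M\sqrt T\}$, and III otherwise. In the eligibility model, use the better of III and IV, noting that $\sqrt{d_2n}\le M\sqrt T$ when $M\ge d_2$. Together with $\mathrm{Reg}(T)\le2Bn$, this proves the theorem. □

## C Regret Lower Bound

All unspecified contexts and parameter entries are zero, and $\mathbf e_g$ denotes a standard basis vector. The instances in C.1–C.3 contain at least $M$ copies of every useful item, so they apply to all three models. Together they prove Theorem 4(i). Only C.2 uses noise.

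### C.1 The batch term

Let $m=\min\{p,T\}$, and give $m$ entries of $\Theta^\star$ independent uniform values $\pm B/\sqrt m$. Devote one round to each such entry $(g,h)$. In that round, all users have context $\mathbf e_g$, and there are $M$ copies of each of $\pm\mathbf e_h$.

The optimum earns $MB/\sqrt m$, while the learner earns zero in expectation. The expected regret is $BM\sqrt m=R_{\rm batch}$.

### C.2 The noise term

Theorem 6 of [5], with user dimension $k$ and noise level $\sigma'$, states the following. If $T\ge2k$, $N\ge M2^{d_2}$ and $B\ge\frac{\sigma'd_2}4\sqrt{k/(M\lfloor T/k\rfloor)}$, then the minimax regret is at least $c\sigma'd_2\sqrt{kn}$. Its instances have $M$ copies of each item.

We may assume $\sigma>0$. We may also assume $T\ge2$, since $R_{\rm batch}=Bn$ when $T=1$. Taking $\sigma'=\min\{\sigma,B\sqrt n/(d_2k)\}$ gives the lower bound

$$c\min\big\{\sigma d_2\sqrt{kn},\ Bn/\sqrt k\big\}\qquad\text{for }1\le k\le k_0:=\min\{d_1,\lfloor T/2\rfloor\}.$$

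Let $k^\star=B\sqrt n/(\sigma d_2)$. There are four cases.

- If $k^\star\le1$, then $k=1$ gives $cBn$.
- If $1<k^\star\le k_0$, then $k=\lfloor k^\star\rfloor$ gives $c\sqrt{\sigma Bd_2}\,n^{3/4}$.
- If $k^\star>k_0=d_1$, then $k=d_1$ gives $c\sigma d_2\sqrt{d_1n}$.
- Otherwise $k^\star>T/3$ and $T\le p$, so $R_{\rm noise}\le Bn/\sqrt{k^\star}\le\sqrt3R_{\rm batch}$.

In every case, the minimax regret is at least $c\min\{Bn,R_{\rm noise}\}$.

### C.3 The search term

We call an unknown entry of $\Theta^\star$ a *cell*. It is *probed* when the feature of a played edge has a nonzero coordinate at that entry.

**Lemma 8.** *Fix the contexts and take zero noise. Consider $k$ disjoint groups of $s$ cells. Independently in each group, with probability $1/2$ all cells are zero, and otherwise one uniformly chosen cell is* active*, meaning that it has a fixed nonzero value. Suppose that always*

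$$\mathrm{Reg}(T)\ge\alpha\,\#\{\text{inactive cells probed}\}+\alpha'\,\#\{\text{active cells never probed}\}.$$

*Then $\mathbb E\,\mathrm{Reg}(T)\ge\frac k2\min\{\alpha s,\alpha'\}$.*

*Proof.* Fix a group, and condition on the learner's randomness and on the other groups. Let $X$ be the number of its cells that are probed when none is active. Activating any of the other $s-X$ cells leaves the run unchanged. So the group contributes at least

$$\tfrac12\alpha X+\tfrac12\alpha'(1-X/s)\ge\tfrac12\min\{\alpha s,\alpha'\}.\qquad\square$$

Index coordinates from $0$, and let $m=\min\{d_1-1,\lceil\sqrt{n/d_2}\rceil\}$. For each $g\in[m]$, give the context $(\mathbf e_0+\mathbf e_g)/\sqrt2$ to $\lfloor n/m\rfloor$ of the $n$ user arrivals. Offer $M$ zero items, and $M$ copies of $(\mathbf e_0+\mathbf e_h)/\sqrt2$ for each $h\in[d_2-1]$.

Set $\Theta^\star_{00}=-B/4$. The cells $[m]\times[d_2-1]$ form one group, with active value $B/2$. A probe earns $B/8$ if its cell is active and $-B/8$ otherwise. Lemma 8 therefore applies with $\alpha=B/8$ and $\alpha'=\lfloor n/m\rfloor B/8$. It gives

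$$\mathbb E\,\mathrm{Reg}(T)\ge cB\min\{md_2,n/m\}\ge c\min\{Bn,R_{\rm search}\}.$$

### C.4 The capacity terms

For $M=1$, parts (ii) and (iii) of Theorem 4 follow from C.3. Assume $M\ge2$.

**Part (ii).** Choose unit vectors $v_1,\dots,v_M\in\mathbb R^r$ with $|\langle v_i,v_j\rangle|\le1/8$ for $i\ne j$. They exist because, by Hoeffding's inequality, random normalized sign vectors fail with probability at most $M^2e^{-r/128}<1$. Indices are cyclic, so $v_{M+1}=v_1$.

Split both context spaces into $r$ coordinates, one coordinate, and the rest. Let

$$\Theta^\star=\operatorname{diag}\Big(\frac B{2\sqrt r}I_r,\ -\Delta,\ H\Big).$$

The cells are the $p'=(d_1-r-1)(d_2-r-1)\ge p/4$ entries of $H$, with active value $2\Delta$.

If $T<p'$, the claim follows from C.1. If $T>p'^2$, we use only the first $p'^2$ rounds. So assume $p'\le T\le p'^2$, and form $k$ groups of $s$ cells, where

$$s=\lfloor T/p'\rfloor,\qquad k=\lfloor p'/s\rfloor,\qquad\Delta=\min\Big\{\frac B{3\sqrt k},\ \frac B{4M\sqrt r}\Big\}.$$

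Then $ks^2\le T$, $ks\ge p'/2$ and $k\le2p'^2/T$. Also $\|\Theta^\star\|_F^2\le B^2/4+5k\Delta^2\le B^2$.

Devote $s$ rounds to each of the $ks$ cells. In a round for cell $(g,h)$, the contexts for $i,j\in[M]$ are

$$x_i=\tfrac12\Big(\tfrac{v_i+v_{i+1}}2,\ \mathbb 1\{i\text{ even}\},\ \mathbb 1\{i\text{ even}\}\mathbf e_g\Big),\qquad y_j=\tfrac12\Big(v_j,\ \mathbb 1\{j\text{ odd}\},\ \mathbb 1\{j\text{ odd}\}\mathbf e_h\Big).$$

Their mean reward is

$$\frac B{16\sqrt r}\langle v_i+v_{i+1},v_j\rangle+\mathbb 1\{i\text{ even},\ j\text{ odd}\}\,\frac{H_{gh}-\Delta}4 .$$

The inner product takes the same value, at least $7/8$, for $j=i$ and $j=i+1$. For other $j$ it is at most $1/4$, and zero items earn nothing. So any other choice of item loses at least $B/(32\sqrt r)$ in the first term.

Only two injective assignments avoid this loss: the identity and the shift $i\mapsto i+1$. The identity does not probe the cell. The shift has $\lfloor M/2\rfloor$ probing edges. Put $\alpha=\lfloor M/2\rfloor\Delta/4\le B/(32\sqrt r)$.

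- If the cell is inactive, every probing matching earns at least $\alpha$ less than the identity.
- If the cell is active, every non-probing matching earns at least $\alpha$ less than the shift.

Lemma 8 applies with $\alpha'=s\alpha$ and gives

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{ks\alpha}2\ge cp'M\Delta\ge cB\min\Big\{M\sqrt T,\ \frac p{\sqrt r}\Big\}.$$

**Part (iii).** Remove the first block, so that $p'=(d_1-1)(d_2-1)$. Make only items $i$ and $i+1$ eligible for user $i$. The identity and the shift are then the only feasible assignments, so the same argument works with $\Delta=B/(3\sqrt k)$. It gives $cBM\min\{\sqrt T,p\}$. □

### C.5 The additive term of HYBRIDRRD

HYBRIDRRD uses $\lambda=1/T$. It plays a matching that maximizes $\operatorname{tr}Y_\pi$ whenever this maximum exceeds a threshold that is at most one [5].

Let $n>4$, $N\ge2M$ and $\Theta^\star=-B\mathbf e_0\mathbf e_0^\top$. In each round, choose a new pair $g,h\ge1$. Give all users the context $(\mathbf e_0+\mathbf e_g)/\sqrt2$, and offer $M$ copies of $(\mathbf e_0+\mathbf e_h)/\sqrt2$ together with zero items.

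Coordinate $(g,h)$ has never been observed, so every nonzero edge has $\|w_e\|^2\ge T/4$. The algorithm therefore sends all users to nonzero items and loses $BM/2$. Its regret is at least $\frac12BM\min\{T,(d_1-1)(d_2-1)\}$.
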